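# Fair Optimal Stopping on Every Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mediator accepts or skips a stream of possible matches and owes each of $M$ protected groups a share of the total reward. Threshold stopping rules deliver these shares on average, but their realized shortfalls are unbounded. We ask what it costs to keep every group within $B$ of its share, in every time window and on every sample path. Groups may overlap, with each agent in at most $k$ of them. For reward densities and thresholds bounded away from zero, we show that any threshold policy can be given this guarantee while the reward and match rates of every group change by a factor $1\pm O(k/B^2)$. The result holds once $B\ge C\sqrt k(1+\kappa L)$, where $\kappa$ is the largest acceptance probability and $L$ is the logarithm of the number of groups and agent types. The constants do not depend on the horizon, the number of groups, their overlaps or their arrival probabilities. In particular, a mediator who accepts at most one candidate in $L$ can hold all disparities to $O(\sqrt k)$ forever and keep 99% of its reward. Lower bounds show that the loss $k/B^2$, the tolerance $\sqrt k$ and the logarithm are each unavoidable.

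## 1 INTRODUCTION

Liu [2017] studies a mediator who sees candidate matches one at a time. A match yields a reward and occupies the mediator, while skipping a candidate costs search time. The mediator maximizes reward per unit time, subject to a bound on the expected delay or the average reward of each protected group. The policies obtained there use one threshold per group.

Two features of the intended applications fall outside that formulation.

- *Groups live through one sample path.* Under fixed thresholds, the difference between a group's earnings and its share is a random walk. It is typically of order $\sqrt T$ after $T$ arrivals, so an audit with any fixed tolerance eventually fails.
- *Groups overlap.* A driver has a race, a gender and a neighborhood. A match that repairs one shortfall can worsen another.

We therefore require that, in **every** window of time, **every** group earn its share of the reward up to an additive $B$, with probability one. We call such a policy $B$-fair. It is not evident that a useful $B$-fair policy exists unless $B$ grows quickly with the number of groups. The mediator cannot undo a match, and a particular combination of shortfalls may be repairable only by a very rare kind of agent.

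### 1.1 OUR RESULTS AND CONTRIBUTIONS

(1) We convert a threshold policy into a $B$-fair policy at relative cost $O(k/B^2)$ (Theorem 4.2). Both the reward rates and the match rates are preserved to this accuracy, so both kinds of constraint in [Liu, 2017] are preserved as well. When $B$ is too small for this conclusion, the theorem gives an explicit factor by which the search is lengthened.

(2) We prove three lower bounds (Theorem 4.1). For fixed $\kappa$, the order $k/B^2$ is optimal. A tolerance much smaller than $\sqrt k$ can destroy almost all reward. For disjoint groups, our lengthening of the search is optimal up to a constant.

(3) The main tool is a method for keeping a random walk with *non-symmetric* steps inside a cube forever, by accepting or rejecting its steps (Theorem 4.4). It needs no assumption on the covariance of the steps or on their smallest probability.

Our results assume known distributions and rewards with a density bounded below on $[0,1]$. The pathwise guarantee concerns earnings. Match counts are controlled in expectation.

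### 1.2 RELATED WORKS

Threshold rules for the rate of return are classical [Ferguson, 2006]. Constraints in expectation are treated by Kennedy [1982] and Liu [2017], and Cayci et al. [2020] study long-run group fairness in a related renewal model. Kearns et al. [2018] emphasize overlapping groups. Do et al. [2021] and Zargari et al. [2025] study online selection with overlapping groups, with guarantees on the final selected set.

An inverse-square tradeoff between cost and backlog was found for a single queue by Berry and Gallager [2002]. Neely [2007] extended it to several queues up to logarithmic factors. Those bounds concern average backlog, and their constants depend on the system. We need a hard bound on all backlogs, with constants that are uniform over systems.

The closest techniques come from online discrepancy. For vectors of Euclidean norm $\sqrt k$, the optimal bound for online signing is of order $\sqrt{k\log T}$ [Kulkarni et al., 2024]. For $k$-sparse vectors, Altschuler and Tikhomirov [2026] obtain $O(\sqrt k)$ with high probability over horizons nearly exponential in $k$. Balancing by rejection was studied by Dwivedi et al. [2019], with bounds polylogarithmic in the horizon.

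Smirnov and Vershynin [2026] obtain a bound free of both horizon and dimension. They keep a walk with unit steps in a cube of side $b$ by discarding an $O(1/b)$ fraction of the steps. Their Metropolis rule allows arbitrary step vectors, but requires $v$ and $-v$ to be equally likely. Fairness increments generally lack this symmetry, since no match is the opposite of a given match. We take from their work the idea of a hidden random starting point with a product density of small Fisher information; see also [Liu et al., 2022]. The flows that replace the Metropolis rule, and that give a quadratic loss, are to our knowledge new.

Sections 2 and 3 give the model and the fairness requirement. Section 4 contains the lower bounds and the main results, and Section 5 discusses computation. The main proof is in the supplementary materials.

## 2 PRELIMINARIES

Let $\mathcal U=\{1,\dots,M\}$ be the groups. Each agent has a *type* $a$ in a finite set $\mathcal A$. Type $a$ belongs to the groups in $S_a\subseteq\mathcal U$, where $|S_a|\le k$. Put
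$$L=\log(M+|\mathcal A|).$$
Disjoint groups are the case $k=1$.

The arrivals $(a_t,R_t)$, $t\ge1$, are IID. The type is $a$ with probability $p_a$, and the reward then has density $f_a$ on $[0,1]$. Each arrival takes mean time $\tau>0$ to find. The mediator observes $(a_t,R_t)$ and chooses *stop and match* ($I_t=1$) or *continue* ($I_t=0$). A match takes one further unit of time. Decisions may be randomized and may depend on the past.

As in [Liu, 2017], a policy is evaluated by a ratio of expectations:
$$J(\pi)=\liminf_{T\to\infty}\frac{\mathbb E\sum_{t\le T}R_tI_t}{\tau T+\mathbb E\sum_{t\le T}I_t}.$$
The *reward rate* and *match rate* of a type or group are defined in the same way, with its own rewards or matches in the numerator. A group's mean delay between matches is the reciprocal of its match rate.

### 2.1 THRESHOLD POLICIES: REVISIT

The threshold policy $\theta\in[0,1]^{\mathcal A}$ matches when $R_t\ge\theta_{a_t}$. Write
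$$\kappa_a=\int_{\theta_a}^1f_a(r)\,dr,\qquad m_a=\int_{\theta_a}^1rf_a(r)\,dr,\qquad \kappa=\max_a\kappa_a,\qquad\bar\kappa=\sum_ap_a\kappa_a .$$
The reward rate and match rate of type $a$ are
$$\frac{p_am_a}{\tau+\bar\kappa}\qquad\text{and}\qquad\frac{p_a\kappa_a}{\tau+\bar\kappa}.\tag{1}$$
Without constraints, the common threshold solving $\mathbb E(R-\theta)^+=\theta\tau$ is optimal, and its rate of return equals $\theta$ [Ferguson, 2006, Chapter 6].

## 3 FAIR SEQUENTIAL MATCHING

Let $q_i\in[0,1]$ be the share of total reward promised to group $i$, and put $d_a=\mathbf 1_{S_a}-q\in\mathbb R^M$.

### 3.1 FAIRNESS ON AVERAGE

A threshold policy *meets the quotas* if $\sum_ap_am_ad_a=0$. The best such policy solves
$$\text{(PA)}\qquad J^*=\max_\theta\ \frac{\sum_ap_am_a}{\tau+\bar\kappa}\quad\text{s.t.}\quad\sum_ap_am_ad_a=0 .$$
We assume $J^*>0$. Then $q$ is a convex combination of the vectors $\mathbf 1_{S_a}$, so
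$$\|d_a\|_2^2\le|S_a|+\|q\|_2^2\le2k.\tag{2}$$

### 3.2 FAIRNESS ON EVERY SAMPLE PATH

Define the *ledger* $Y_T=\sum_{t\le T}R_tI_td_{a_t}$. A policy is **$B$-fair** if, with probability one,
$$\|Y_{T'}-Y_T\|_\infty\le B\qquad\text{for all }0\le T\le T'.$$
This includes a hard deadline measured in earnings: group $i$ cannot go unmatched while the market pays out more than $B/q_i$.

**Lemma 3.1.** *Every $B$-fair policy has $J(\pi)\le J^*$.*

*Proof.* Fix $T$. For each type, choose the threshold that collects the same expected reward from that type in $T$ arrivals as $\pi$ does. It accepts the largest rewards, so it makes no more matches in expectation, and its ratio is at least that of $\pi$. These thresholds satisfy $\|\sum_ap_am_ad_a\|_\infty\le B/T$. Let $T\to\infty$ along a subsequence on which they converge. □

The *price of $B$-fairness* is
$$P(B)=1-\sup\{J(\pi):\pi\text{ is $B$-fair}\}/J^*.$$

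## 4 FAIR OPTIMAL MATCHING

### 4.1 WHEN IS PATHWISE FAIRNESS EXPENSIVE?

Let all types be equally likely, with rewards uniform on $[0,1]$. Fix $\kappa\in(0,1/2]$ and set $\tau=\kappa^2/(2(1-\kappa))$. The unconstrained optimal threshold is $\theta=1-\kappa$. We use two group structures.

- *Disjoint instance.* Each of $M\ge2$ types is its own group. Here $k=1$ and $q_i=1/M$.
- *Hadamard instance.* Let $k+1\ge2$ be a power of two. Delete the all-ones column from a normalized Hadamard matrix of order $k+1$. The rows $h_a\in\{\pm1\}^k$ are the types. Each column is a binary attribute and defines two groups, with quotas $1/2$.

In both instances the threshold $\theta$ meets the quotas, so $J^*=\theta\ge1/2$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that:*

(a) *In both instances, $P(B)\ge c\kappa\min\{1,k/B^2\}$.*

(b) *In the Hadamard instance, every $B$-fair policy has $J(\pi)\le4B/\sqrt k$.*

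(c) *In the disjoint instance with $B\ge1$, a $B$-fair policy collects long-run expected reward at most $CB/\log M$ per arrival. If also $B\le c\kappa\log M$, then $P(B)\ge c\min\{1,\tau(\log M)/B\}$.*

*Proof.* (a) Let $I_t^*=\mathbf 1\{R_t\ge\theta\}$. Let $\varepsilon_t$ be the conditional probability of $I_t\ne I_t^*$ given the past and $a_t$, and put $\varepsilon^2=T^{-1}\sum_{t\le T}\mathbb E\varepsilon_t^2$.

In both instances $\mathbb Ed_a=0$ and $\|d_a\|_2^2\ge k/2$. Also $\mathbb E\langle d_a,y\rangle^2\le kB^2$ whenever $\|y\|_\infty\le B$. Since $\mathbb E[R_tI_t^*\langle d_{a_t},Y_{t-1}\rangle]=0$ and $\mathbb E[R_t^2I_t^*]\ge\kappa/4$, expanding the square and using Cauchy–Schwarz gives
$$\frac{MB^2}{T}\ge\frac{\mathbb E\|Y_T\|_2^2}{T}\ge-2\varepsilon B\sqrt k+\frac k2\Big(\frac\kappa4-\varepsilon\Big).$$
Hence $\varepsilon\ge\frac{\kappa}{20}\min\{1,\sqrt k/B\}-o(1)$ as $T\to\infty$.

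Because $\mathbb E(R-\theta)^+=\theta\tau$ and $R_t$ is uniform,
$$\theta\,\mathbb E[\text{time}]-\mathbb E[\text{reward}]=\sum_{t\le T}\mathbb E\big[|R_t-\theta|\mathbf 1\{I_t\ne I_t^*\}\big]\ge T\varepsilon^2/4 .$$
The expected time is at most $T(2\kappa+\varepsilon)$. The ratio therefore falls short of $\theta$ by at least $\varepsilon^2/(8\kappa+4\varepsilon)$, which is increasing in $\varepsilon$. This proves (a).

(b) Among $(k+1)/2$ consecutive matches, let $z_a$ be the reward paid to type $a$. At most half of the $z_a$ are nonzero, so
$$4kB^2\ge\Big\|\sum_az_ah_a\Big\|_2^2=(k+1)\sum_az_a^2-\Big(\sum_az_a\Big)^2\ge\Big(\sum_az_a\Big)^2 .$$
These matches earn at most $2B\sqrt k$ and take time at least $(k+1)/2$.

(c) The first claim is trivial for $M=2$. For $M\ge3$, cut the arrivals into blocks of length $\ell=\lfloor\frac12(M-1)\log M\rfloor$. A given group is absent from a block with probability at least $M^{-1/2}$. Occupancy counts are negatively associated [Dubhashi and Ranjan, 1998], so all groups appear with probability at most $e^{-\sqrt M}$. If some group is absent, fairness limits the reward in the block to $BM$. The expected reward per arrival is thus at most
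$$BM/\ell+e^{-\sqrt M}\le y:=CB/\log M.$$
Rewards are at most one, so $J(\pi)\le y/(\tau+y)$. If $y\le\kappa/4$, then $\theta\tau=\kappa^2/2$ gives
$$\theta-J(\pi)\ge\frac{\theta\tau-\kappa y}{\tau+y}\ge\frac{\theta\tau}{2(\tau+y)}.\qquad\square$$

### 4.2 RESULTS

Call the densities and thresholds **$\beta$-regular** if $f_a\ge\beta$ on $[0,1]$ and $\theta_a\ge\beta$ for every $a$, where $\beta>0$. No smoothness is assumed.

**Theorem 4.2.** *There is a constant $C$, depending only on $\beta$, with the following property. Let $\theta$ be a $\beta$-regular threshold policy that meets the quotas. Let $B\ge C\sqrt k$, and put*
$$w=\max\Big\{1,\ \frac{C\kappa\sqrt k\,L}{B}\Big\}.$$
*Then there is a $B$-fair policy under which the reward rate and match rate of every type $a$ are within a factor $1\pm Ck/B^2$ of*
$$\frac{p_am_a}{w\tau+\bar\kappa}\qquad\text{and}\qquad\frac{p_a\kappa_a}{w\tau+\bar\kappa}.\tag{3}$$

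These are the rates (1), with the search time multiplied by $w$.

**When the tolerance is loose** ($B\ge C\sqrt k\max\{1,\kappa L\}$). Here $w=1$, so the reward rate and mean delay of every group change by a factor $1\pm O(k/B^2)$. If $\theta$ solves (PA), then
$$P(B)\le Ck/B^2 .$$
For fixed $\kappa$ this matches Theorem 4.1(a). If $\kappa\le1/L$, a tolerance $O(\sqrt{k/\epsilon})$ retains a $1-\epsilon$ fraction of the optimal reward. By Theorem 4.1(b), the factor $\sqrt k$ cannot be reduced.

**When the tolerance is tight** ($C\sqrt k\le B<C\kappa\sqrt kL$). The policy inspects about $w$ times as many candidates per unit of reward. In the disjoint instance, the threshold policy earns at least $\kappa/2$ per arrival. Theorem 4.1(c) then shows that a factor of order $\kappa(\log M)/B$ is necessary.

For the disjoint instance with fixed $\kappa$, the two theorems exhibit a transition. The price is $\Theta(1)$ for $1\le B\le c\log M$, and it is $\Theta(1/B^2)$ for $B\ge C\log M$.

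At fixed accuracy, the assumption on thresholds can be dropped.

**Corollary 4.3.** *Suppose $\beta\le f_a\le1/\beta$ on $[0,1]$. Let $\kappa$ be the largest acceptance probability of a solution of (PA). For each $\epsilon\in(0,1)$, we have $P(B)\le2\epsilon$ whenever $B\ge C(\beta,\epsilon)\sqrt k\,(1+\kappa L)$.*

*Proof.* Raise the thresholds until each $m_a$ has been multiplied by $1-\epsilon$. The quotas are still met, no $\kappa_a$ increases, and the rate is at least $(1-\epsilon)J^*$. The new thresholds satisfy
$$\frac{\theta_a^2}{2\beta}\ge\int_0^{\theta_a}rf_a\,dr\ge\epsilon\int_0^1rf_a\,dr\ge\frac{\epsilon\beta}2 .$$
Apply Theorem 4.2 with $\beta\sqrt\epsilon$ in place of $\beta$. □

Theorem 4.2 is a special case of a statement about arbitrary vectors.

**Theorem 4.4.** *Let $\theta$ be $\beta$-regular. Let $v_a\in\mathbb R^M$ satisfy $\|v_a\|_2\le1$ and $\sum_ap_am_av_a=0$. There is $C=C(\beta)$ such that, for all $b\ge C$ and $w\ge\max\{1,C\kappa L/b\}$, some policy always satisfies*
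$$\Big\|\sum_{T<t\le T'}R_tI_tv_{a_t}\Big\|_\infty\le2b\qquad\text{for all }T\le T',$$
*and has the rates (3) up to factors $1\pm C/b^2$.*

Theorem 4.2 follows from (2) by taking $v_a=d_a/\sqrt{2k}$ and $b=B/\sqrt{8k}$.

The policy we construct keeps its bound for every arrival sequence, including sequences influenced by past decisions. Only its efficiency relies on the IID model.

### 4.3 MAIN IDEAS OF THE PROOF

The policy maintains a point $X_t$ in the cube $K=(-b,b)^M$. Accepting $(a,r)$ moves the point from $x$ to $x+rv_a$. We first design the frequency $j_a(x,r)$ of these moves, and then recover the acceptance probabilities.

Fix a product density $\rho$ on $K$, and regard each move as a line segment. We arrange that segments of type $a$ pass through each point $z$ with total intensity exactly $m_a\rho(z)$. The net current at $z$ is then
$$\rho(z)\sum_ap_am_av_a=0 .$$
So the process is stationary. Each type can be treated separately, and the types interact only through this equation. This is why rare types and nearly dependent groups cause no difficulty.

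For one type we combine two constructions. Where $\rho$ varies slowly along $v_a$, we shift the threshold slightly. Elsewhere we favor moves that do not decrease $\rho$ much, and log-concavity makes the resulting frequencies nonnegative. The first-order change in the number of matches integrates to zero. What remains is bounded by the Fisher information of $\rho$ along $v_a$, which is $O(1/b^2)$.

Finally, the required candidates must arrive often enough. We give $\rho$ tails so light that, outside a negligible set, a search factor $w$ suffices for all types at once.

## 5 COMPUTATION AND EXAMPLES

The density has the form $\rho(x)\propto\exp(-\sum_i\psi(x_i/b))$, with $\psi$ convex and piecewise elementary. The *score* of type $a$ is
$$s_a(x)=\frac{1}{b\sqrt{2k}}\Big(\sum_{i\in\mathcal U}q_i\psi'(x_i/b)-\sum_{i\in S_a}\psi'(x_i/b)\Big).$$
It is positive when the groups of that type are relatively far behind. When $w=1$, the policy follows a threshold determined by this score, except with probability $O(k/B^2)$ per arrival. For uniform rewards that threshold is
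$$\tilde\theta_a(x)=\sqrt{\theta_a^2-\tfrac13(1-\theta_a^3)\,s_a(x)} .$$

No dynamic program over the cube is needed. All scores can be computed with $O(M+k|\mathcal A|)$ elementary real operations. A decision then takes one monotone scalar inversion and a constant number of one-dimensional integrals, whose integrands cost $O(M)$ to evaluate.

## 6 CONCLUSION

Reward shares that are met on average can be enforced in every window, for all overlapping groups at once, at a price that is quadratic in $\sqrt k/B$. In a sufficiently selective market, neither the price nor the tolerance depends on the number of groups.

Two questions remain. Our lower bounds force tolerances $\sqrt k$ and $\kappa\log M$ separately, and we do not know whether their product is necessary. The proof also relies on occasional matches of small reward, so it does not bound match counts on every sample path. That version is related to the Steinitz problem in the maximum norm.

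## Supplementary materials: Proof of Theorem 4.4

All constants, including those in $O(\cdot)$, depend only on $\beta$. Let $b\ge8$ and $K=(-b,b)^M$. A parameter $n\ge4$ is chosen in Section C, and no constant depends on it.

### A. The density

For $|y|<1$ define
$$\delta(y)=\max\Big\{\frac12-|y|,\ \frac{1-|y|}{\sqrt n}\Big\},\qquad\psi''=\frac8{\delta^2},\qquad\psi(0)=\psi'(0)=0 .$$
The function $\delta$ is 1-Lipschitz and decreasing in $|y|$, with $\delta(0)=1/2$ and $\delta(y)\le1-|y|$. In particular $|\psi'|\le8/\delta^2$.

Let $\varphi$ be the probability density proportional to $e^{-\psi}$ on $(-1,1)$ and zero elsewhere. We claim that
$$\varphi(y)\le C\delta(y)^8\exp\big(-8n(|y|-\tfrac12)_+^2\big).\tag{4}$$
For $y\ge0$ put $g=\psi'-8/\delta$. Then $g(0)=-16$ and $g'=8(1-|\delta'|)/\delta^2\ge0$. Moreover $g'\ge16n$ for $y>1/2$. Hence
$$\big(\log(e^{-\psi}\delta^{-8})\big)'\le-g\le16-16n(y-\tfrac12)_+ .$$
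Integrating gives (4), since $\psi\le4$ on $[-\frac14,\frac14]$ bounds the normalizing constant from below.

Set $\rho(x)=\prod_ib^{-1}\varphi(x_i/b)$. This density is log-concave and positive exactly on $K$. By (4), it is $C^1$ on $\mathbb R^M$.

For a vector $v$ with $\|v\|_2\le1$, write $\partial$ for differentiation in $x$ along $v$. On $K$ define
$$s=\partial\log\rho,\qquad Q=-\partial s=8\sum_i\frac{v_i^2}{\sigma_i^2},\qquad\Lambda=\sqrt{s^2+Q},$$
where $\sigma_i=b\,\delta(x_i/b)$. A subscript $a$ indicates $v=v_a$. Also put
$$U(x)=\sum_i\delta(x_i/b)^{-4},\qquad G=\Big\{x:\|x\|_\infty\le\frac{3b}4,\ \ |s_a(x)|\le\frac{40n}b\text{ for all }a\Big\}.$$

**Lemma A.1.**

(i) *$\int\rho s=0$ and $\int\rho\Lambda^2\le C/b^2$.*

(ii) *If $|r|\le Q(x)^{-1/2}$, then $x+rv\in K$ and $Q(x+rv)\le4Q(x)$. Also $|\partial\Lambda^2|\le3\Lambda^3$ almost everywhere along each line in direction $v$.*

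(iii) *$Q(x)\le512n/b^2$ when $\|x\|_\infty\le7b/8$.*

(iv) *$1+\Lambda^2\le CU$, the function $\rho U$ tends to zero at the boundary of $K$, and $\int_{K\setminus G}\rho U\le Ce^{3L/2-n/4}$.*

*Proof.* (i) We have $s=-b^{-1}\sum_iv_i\psi'(x_i/b)$. Under $\rho$ the terms are independent and centered. By (4), both $\int\varphi\,\psi'^2$ and $\int\varphi\,\delta^{-2}$ are bounded.

(ii) Since $|v_i|/\sigma_i\le\sqrt Q/2$, the move changes $x_i$, and hence $\sigma_i$, by at most $\sigma_i/2$. This gives the first claim. Further,
$$|\partial Q|\le16\sum_i|v_i|^3/\sigma_i^3\le Q^{3/2},\qquad\partial(s^2)=-2sQ.$$

(iii) In this box, $\delta(x_i/b)\ge1/(8\sqrt n)$.

(iv) Cauchy–Schwarz gives $s^2\le64U$, and clearly $1+Q\le CU$. The boundary claim follows from (4).

By (4), the event $\|x\|_\infty>3b/4$ has $\rho$-probability at most $CMe^{-n/2}$. For $\|x\|_\infty\le3b/4$, Taylor's theorem and (iii) give
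$$\rho(x)\,e^{\pm bs(x)/8}\le e^{4n}\rho(x\pm bv/8).$$
Integrate over this box and apply Markov's inequality. The part of the box where $|s|>40n/b$ has probability at most $2e^{-n}$. A union bound over types gives $\int_{K\setminus G}\rho\le Ce^{L-n/2}$. Finally $\int\rho U^2\le CM^2$ by (4), and Cauchy–Schwarz completes the proof. □

### B. The flow of one type

**Lemma B.1.** *There is $\eta=\eta(\beta)>0$ such that each type $a$ has a measurable function $j_a\ge0$ on $\mathbb R^M\times[0,1]$ with the following properties.*

(F1) *$j_a(x,r)=0$ unless both $x$ and $x+rv_a$ lie in $K$.*

(F2) *$\int_0^1\int_0^rj_a(z-uv_a,r)\,du\,dr=m_a\rho(z)$ for almost every $z$.*

(F3) *$\iint j_a=\kappa_a(1+O(b^{-2}))$.*

(F4) *The ratio $j_a(x,r)/(\rho(x)f_a(r))$ is at most*

- *$1$, if $\Lambda_a(x)<\eta$;*
- *$C\kappa_a(1+|s_a(x)|+\bar Q)$, if the segment $x+[0,1]v_a$ lies in $K$ and $Q_a\le\bar Q$ on it;*
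- *$C\kappa_a(1+\Lambda_a(x)^2)$, for every $x\in K$.*

*Proof.* If $\kappa_a=0$, take $j_a=0$. If $v_a=0$, the construction below reduces to $j_a=\rho f_a\mathbf 1\{r>\theta_a\}$; the last two bounds in (F4) are then obtained by the modification at the end of this proof.

We drop the subscript $a$, except on $\kappa_a$. Let $\bar F(r)=\int_r^1f$, and let $\mu=\int_0^1\bar F$ be the mean reward. Regularity gives
$$\bar F(r)\ge\beta(1-r),\qquad\beta\kappa_a\le m\le\kappa_a,\qquad m/\mu\le1-\beta^3/2 .\tag{5}$$

We construct a function $\Gamma(x,r)$ with
$$\int_0^1\Gamma(x,r)\,dr=m\rho(x),\qquad\Gamma(x,1)=0,\tag{6}$$
and set $j=\mathcal D\Gamma$, where $\mathcal D=\partial-\partial_r$. One may think of $\Gamma$ as the intensity of moves passing $x$ with length $r$ still to go, as in the supplementary variable method [Cox, 1955].

The operator $\mathcal D$ differentiates along the lines $u\mapsto(x+uv,r-u)$, on which the landing point $x+rv$ is fixed. The functions differentiated below are locally absolutely continuous along these lines while $x\in K$. Derivative identities hold almost everywhere along them, and we set $j=0$ at exceptional points.

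**Step 1: a flow valid everywhere.** For $x\in K$ put
$$\xi(r)=\frac{\rho(x+rv)}{\rho(x)},\qquad\omega=\min\{1,\xi\},\qquad Z(x)=\int_0^1\omega\bar F\,dr,\qquad\Gamma^1=\frac{m\rho\,\omega\bar F}{Z}.$$
Then $\Gamma^1$ satisfies (6) and vanishes when $x+rv\notin K$.

By log-concavity,
$$\partial\xi=(s(x+rv)-s(x))\,\xi=\xi'-s\xi\le0 ,$$
where the prime denotes the derivative in $r$. On $\{\xi<1\}$ the function $\xi$ is nonincreasing in $r$. Therefore
$$0\le-\partial Z=\int_{\{\xi<1\}}(s\xi-\xi')\bar F\,dr\le s_+Z+1 .\tag{7}$$
Since $\rho\omega=\min\{\rho(x),\rho(x+rv)\}$, we obtain
$$\mathcal D\Gamma^1=\frac{m\rho}Z\Big(s\bar F\,\mathbf 1\{\xi>1\}+\omega f+\omega\bar F\,\frac{|\partial Z|}Z\Big).\tag{8}$$
If $\xi(r)>1$, then $s>0$ by log-concavity. So every term in (8) is nonnegative. As $f\ge\beta$,
$$0\le\mathcal D\Gamma^1\le Cm\rho f\,E,\qquad E:=\frac{1+s_+}Z+\frac{|\partial Z|}{Z^2}.$$

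To bound $E$, note from (5) that $Z\ge c\ell$ whenever $\ell\le1$ and $\omega\ge e^{-3}$ on $[0,\ell]$. By Lemma A.1(ii), we may always take $\ell=1/(1+\Lambda)$. With (7) this gives
$$1/Z\le C(1+\Lambda),\qquad E\le C(1+\Lambda^2).\tag{9}$$

Now suppose that $x+[0,1]v\subset K$ and $Q\le\bar Q$ on this segment. Then
$$e^{sr-\bar Qr^2/2}\le\xi(r)\le e^{sr},\qquad|\partial Z|\le\bar Q\int_0^1r\omega\,dr.\tag{10}$$

- If $s\le0$, take $\ell=1/(1+|s|+\sqrt{\bar Q})$. By (7) and (10), $|\partial Z|\le\min\{1,\bar Q/s^2\}$. Hence $|\partial Z|/Z^2\le C(1+\bar Q)$.
- If $s>0$, take $\ell=\min\{1,\max\{s/\bar Q,\bar Q^{-1/2}\}\}$. Then $1/Z\le C(1+\sqrt{\bar Q})$ and $s/Z\le C(s+\bar Q)$. By (7), $|\partial Z|/Z^2\le s/Z+1/Z^2$.

In both cases,
$$E\le C(1+|s|+\bar Q).\tag{11}$$

Finally, if $\Lambda\le\eta$ with $\eta$ small, we may take $\bar Q=4\eta^2$. Then (10) gives $\omega=1-O(\eta)$, $Z=\mu(1-O(\eta))$ and $|\partial Z|\le4\eta^2$. Thus
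$$\mathcal D\Gamma^1=\frac m\mu\,\rho f\,(1+O(\eta))\qquad\text{on }\{\Lambda\le\eta\}.\tag{12}$$
Until $\eta$ is fixed in Step 3, implied constants do not depend on $\eta$.

**Step 2: a shifted threshold.** Define
$$\Phi(y)=\int_0^1\min\{\bar F(r),y\}\,dr,\qquad H(r)=\int_r^1\min\{\bar F(u),\kappa_a\}\,du,\qquad\zeta=\int_0^1H .$$
Then $\Phi(\kappa_a)=H(0)=m$ and $\zeta\le m$. The derivative $\Phi'=\bar F^{-1}$ is $(1/\beta)$-Lipschitz.

On $\{\Lambda\le\eta\}$ define $\tilde\kappa(x)$ and $\tilde\theta(x)$ by
$$\Phi(\tilde\kappa)=m+\zeta s,\qquad\tilde\theta=\bar F^{-1}(\tilde\kappa).$$
We have $|\zeta s|\le\eta m$ and $\Phi(\bar F(\theta/2))-m\ge3\beta^3/8$. For small $\eta$, the solution therefore exists and satisfies $\tilde\theta\ge\theta/2$. Consequently
$$\tilde\kappa-\kappa_a=O(m|s|),\qquad\tilde\kappa-\kappa_a=\frac{\zeta s}\theta+O(ms^2),\qquad\partial\tilde\kappa=-\frac{\zeta Q}{\tilde\theta}=O(mQ).\tag{13}$$

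Put
$$\Gamma^0=\rho\,\big(\min\{\bar F,\tilde\kappa\}-sH\big).$$
It satisfies (6), and $|\Gamma^0|\le Cm\rho$. Direct differentiation gives
$$\frac{\mathcal D\Gamma^0}\rho=f\,\mathbf 1\{r>\tilde\theta\}+\partial\tilde\kappa\,\mathbf 1\{r\le\tilde\theta\}+s\big(\min\{\bar F,\tilde\kappa\}-\min\{\bar F,\kappa_a\}\big)-(s^2-Q)H .$$
By (13),
$$\mathcal D\Gamma^0=\rho f\,\mathbf 1\{r>\tilde\theta\}+O(m\rho\Lambda^2).\tag{14}$$
The error term may have either sign. We absorb it with a small amount of the first flow.

**Step 3: mixing.** Let
$$\lambda=\min\{1,\Lambda^2/\eta^2\},\qquad\Gamma=(1-\lambda)\Gamma^0+\lambda\Gamma^1,\qquad j=\mathcal D\Gamma,$$
with $\Gamma=\Gamma^1$ where $\Lambda\ge\eta$, and $\Gamma=j=0$ for $x\notin K$. Then (6) holds.

On $\{\Lambda\ge\eta\}$ we have $j=\mathcal D\Gamma^1\ge0$. On $\{\Lambda<\eta\}$ we have $\Lambda^2=\eta^2\lambda$, $|\partial\lambda|\le3\eta\lambda$ and $|\Gamma^1-\Gamma^0|\le Cm\rho$. Using (12), (14) and $f\ge\beta$,
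$$\frac j{\rho f}=(1-\lambda)\,\mathbf 1\{r>\tilde\theta\}+\lambda\,\frac m\mu\,(1+O(\eta)).\tag{15}$$
By (5), we can fix $\eta=\eta(\beta)$ so small that the factor multiplying $\lambda$ lies in $[0,1]$. Then $0\le j\le\rho f$ on $\{\Lambda<\eta\}$.

This is the first bound in (F4). On $\{\Lambda\ge\eta\}$, the other two bounds follow from (11) and (9). Property (F1) holds for $\mathcal D\Gamma^1$ by (8). On $\{\Lambda<\eta\}$, every move stays in $K$ by Lemma A.1(ii).

**Step 4: the two identities.** Fix $z\in K$ and $r\in[0,1]$. Follow $u\mapsto\Gamma(z-uv,r+u)$ until either $u=1-r$ or $z-uv$ reaches the boundary of $K$. Its derivative is $-j$. Its terminal value is zero, by (6) in the first case and by $|\Gamma|\le C\rho(1+\Lambda)\le C\rho U$ in the second. Hence
$$\Gamma(z,r)=\int_0^{1-r}j(z-uv,r+u)\,du .\tag{16}$$
Integrating in $r$ and using (6) proves (F2) on $K$. Outside $K$, both sides of (F2) vanish, by (F1) and convexity.

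Taking $r=0$ in (16) and integrating in $z$ gives $\iint j=\int\Gamma(z,0)\,dz$. Put $\gamma=\zeta/\theta-m=O(m)$. By (13) and (9),
$$\Gamma^0(\cdot,0)=\rho\,(\kappa_a+\gamma s+O(ms^2)),\qquad\Gamma^1(\cdot,0)=O(m\rho(1+\Lambda)).$$
Since $\lambda(1+\Lambda)\le C\Lambda^2$, it follows that
$$\Gamma(\cdot,0)=\rho\,(\kappa_a+\gamma s)+O(\kappa_a\rho\Lambda^2).$$
Lemma A.1(i) now gives (F3).

**The modification in (F4).** On $\{\Lambda<\eta\}$, which is all of $K$ when $v=0$, the ratio in (15) can be close to $1$ even when $\kappa_a$ is small. The last two bounds in (F4) are therefore to be read as maxima with $1$. Precisely, we have proved
$$\frac{j_a}{\rho f_a}\le\begin{cases}1,&\Lambda_a<\eta,\\ C\kappa_a(1+\Lambda_a^2),&\Lambda_a\ge\eta,\\ C\kappa_a(1+|s_a|+\bar Q),&\Lambda_a\ge\eta\text{ and }Q_a\le\bar Q\text{ on }x+[0,1]v_a\subset K.\end{cases}\tag{17}$$
This is the only form of (F4) used below. □

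### C. The policy

Let $x\in G$. Since $b\ge8$, each segment $x+[0,1]v_a$ lies in the box of Lemma A.1(iii). We may therefore take $\bar Q=512n/b^2\le64n/b$, while $|s_a|\le40n/b$.

If $\Lambda_a(x)\ge\eta$, these bounds force $n/b\ge c$. The last line of (17) is then at most $C_1\kappa n/b$, for a constant $C_1=C_1(\beta)$. Thus
$$j_a\le\max\{1,\ C_1\kappa n/b\}\,\rho f_a\qquad\text{on }G.$$

Now choose
$$n=\max\{12L,\ b/C_1\},$$
and let $w\ge\max\{1,12C_1\kappa L/b\}$. Since $\kappa\le1$, we have $j_a\le w\rho f_a$ on $G$. By (17) and Lemma A.1(iv), we also have $j_a\le C_2U\rho f_a$ on all of $K$. Define
$$W=w+C_2U\,\mathbf 1_{K\setminus G},\qquad\bar W=\int W\rho .$$
Lemma A.1(iv) gives
$$0\le\bar W-w\le Ce^{-n/8}\le C/b^2.\tag{18}$$

The policy draws $X_0$ from the density $W\rho/\bar W$. In state $x$, it accepts the arrival $(a,r)$ with probability
$$\frac{j_a(x,r)}{W(x)\,\rho(x)\,f_a(r)}\in[0,1].$$
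On acceptance it moves to $x+rv_a$.

By (F1), $X_t\in K$ for all $t$. The sum over a window equals $X_{T'}-X_T$, so its maximum norm is at most $2b$.

For any smooth compactly supported $h$, property (F2) gives
$$\begin{aligned}\bar W\,\mathbb E[h(X_1)-h(X_0)]&=\sum_ap_a\iint j_a(x,r)\int_0^r\langle\nabla h(x+uv_a),v_a\rangle\,du\,dr\,dx\\&=\int\rho(z)\Big\langle\nabla h(z),\sum_ap_am_av_a\Big\rangle\,dz=0 .\end{aligned}$$
Hence the Markov chain $(X_t)$ is stationary.

Integrating (F2) over $z$ gives $\iint r\,j_a=m_a$. At every arrival, type $a$ therefore receives expected reward $p_am_a/\bar W$. By (F3), its expected number of matches is $p_a\kappa_a(1+O(b^{-2}))/\bar W$. By (F3) and (18), the expected time per arrival is
$$\tau+\frac{\bar\kappa\,(1+O(b^{-2}))}{\bar W}=\frac{(w\tau+\bar\kappa)(1+O(b^{-2}))}{\bar W}.$$
Dividing gives the rates (3), up to factors $1\pm C/b^2$, for $b\ge C$. □
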